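# Covariance constraints and iterated I-projections: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62F30, 90C25

*Keywords:* Convergence, Covariance selection, Duality gap, I-projection, Inequality constraints, Multivariate normal distribution

**Abstract.** Bhattacharya (2012) proposed a cyclic algorithm for the I-projection of a centered normal distribution subject to finitely many linear inequalities on the covariance matrix. We give a short, self-contained proof that it converges correctly whenever some positive definite matrix satisfies the inequalities. The slacks recorded during one cycle are spliced into a single matrix, and this matrix bounds the error directly. No limit points or optimal multipliers are used, and a geometric rate comes from the same inequality as convergence. For linearly independent constraints, as in the original theorem, the splice is one explicit formula. An elementary lemma covers dependent constraints. The three finiteness assumptions of the original theorem are not needed, and an example shows that the first of them can fail.

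## 1. Introduction and preliminaries

Let $Q=N_p(0,\Gamma)$, where $\Gamma$ is positive definite. Given nonzero symmetric $p\times p$ matrices $A_1,\dots,A_m$ and constants $b_1,\dots,b_m$, put

$$
g_i(x)=x'A_ix-b_i,\qquad s_i(P)=\int g_i\,dP,\qquad \mathcal C=\{P: s_i(P)\ge 0,\ 1\le i\le m\}. \tag{1.1}
$$

Here $P$ ranges over the probability measures (PMs) under which every $g_i$ is integrable, and $s_i(P)$ is the *slack* of the $i$th constraint. For a symmetric matrix $\Sigma$ we write $s_i(\Sigma)=\operatorname{tr}(A_i\Sigma)-b_i$, which equals $s_i(P)$ when $P=N_p(0,\Sigma)$. We call $\Sigma$ *feasible* if it is positive definite and all its slacks are nonnegative. **We assume throughout that a feasible matrix exists.** The letters $g,s,b$ denote the corresponding $m$-vectors, and $\|\cdot\|$ is the Frobenius norm.

Equality constraints on entries of $\Sigma$ give the covariance selection problem of Dempster [7], which Speed and Kiiveri [16] solved by iterative proportional scaling. Bhattacharya [2] introduced the inequalities (1.1) to model multivariate dependence. Following Dykstra [9], his algorithm removes the previous effect of each constraint before imposing it again. His main result [2, Theorem 3.10] is that this algorithm converges to the correct solution. It is set up for linearly independent constraints and presupposes a normal solution, and hence a feasible matrix. Its proof rests on the infinite-dimensional theory of [1] and on three finiteness assumptions, (A)–(C) of [2, Remark 3.9].

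In optimization the same scheme is due to Hildreth [10] for quadratic costs and to Bregman [3] for more general ones; see [8] for matrix divergences. The simplest earlier proofs known to us are Bregman's, as developed in [4,5], and the usual argument for coordinate descent (e.g., [17]). Both establish a descent property and then analyze the limit points of the iterates. Geometric rates were obtained by further arguments in Iusem and De Pierro [14], Iusem [13] and Luo and Tseng [15]. Conclusions like ours are thus known in that literature, and our contribution is the proof.

The idea is as follows. Immediately after its own update, each constraint holds, with equality if its multiplier is positive. The obstacle is that these $m$ facts concern $m$ different iterates. We therefore write down one matrix that has all $m$ of these slacks at once. Its duality gap is exactly its divergence from the current iterate, and this is at most a constant times the progress made in the cycle. That observation replaces the whole analysis of limit points.

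We need little from information theory. The *I-divergence* is $I(P|R)=\int\ln(dP/dR)\,dP$ if $P\ll R$, and $+\infty$ otherwise. It is nonnegative, and strictly convex in $P$ where finite. So $I(\cdot|Q)$ has at most one minimizer on $\mathcal C$, called the *I-projection* of $Q$ onto $\mathcal C$ [6]. For normal distributions we abbreviate

$$
I(\Sigma|T)=I\big(N_p(0,\Sigma)\,|\,N_p(0,T)\big)=\frac12\sum_{j=1}^p(\lambda_j-1-\ln\lambda_j), \tag{1.2}
$$

where the $\lambda_j$ are the eigenvalues of $T^{-1/2}\Sigma T^{-1/2}$.

**Lemma 1.1.** (i) *With either argument fixed, the sublevel sets of $I(\Sigma|T)$ are compact sets of positive definite matrices.*

(ii) *For $\Sigma,T$ in a compact set of positive definite matrices, $I(\Sigma|T)$ lies between two positive constant multiples of $\|\Sigma-T\|^2$.*

**Proof.** (i) The function $\lambda-1-\ln\lambda$ tends to $\infty$ at $0$ and at $\infty$. A bound on the continuous function (1.2) therefore gives $aT\preceq\Sigma\preceq a^{-1}T$, where $a>0$ depends only on the bound.

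(ii) The ratio $(\lambda-1-\ln\lambda)/(\lambda-1)^2$ extends to a positive continuous function on $(0,\infty)$, and $\sum_j(\lambda_j-1)^2=\|T^{-1/2}(\Sigma-T)T^{-1/2}\|^2$. □

By (i), some $T^*$ minimizes $I(\Sigma|\Gamma)$ over the feasible matrices. Put $P^*=N_p(0,T^*)$ and $\Delta^*=(T^*)^{-1}-\Gamma^{-1}$. The optimality of $P^*$ among all PMs in $\mathcal C$ will come out of the proof.

## 2. Multivariate dependence

For $\alpha\in\mathbb R^m$, let $\Delta(\alpha)=-2\sum_i\alpha_iA_i$ and $\phi(\alpha)=\ln\int e^{\alpha'g}\,dQ$. The integral is finite exactly when $\Gamma^{-1}+\Delta(\alpha)$ is positive definite. In that case put $T(\alpha)=(\Gamma^{-1}+\Delta(\alpha))^{-1}$ and $P_\alpha=N_p(0,T(\alpha))$. The normal integral gives

$$
\frac{dP_\alpha}{dQ}=e^{\alpha'g-\phi(\alpha)},\qquad
\phi(\alpha)=-\frac12\ln\det\big(I_p+\Gamma\Delta(\alpha)\big)-\alpha'b,\qquad
\frac{\partial\phi}{\partial\alpha_i}=s_i(T(\alpha)).
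$$

In particular, $\phi$ is continuous as a map into $(-\infty,+\infty]$. Where finite, it is strictly convex in each coordinate.

**Lemma 2.1.** *If $\phi(\alpha)<\infty$ and every $g_i$ is $P$-integrable, then*

$$
I(P|Q)+\phi(\alpha)=I(P|P_\alpha)+\alpha's(P). \tag{2.1}
$$

**Proof.** If $P\ll Q$, integrate $\ln(dP/dQ)=\ln(dP/dP_\alpha)+\alpha'g-\phi(\alpha)$ with respect to $P$. Otherwise both sides are $+\infty$. □

We measure the error by $V(\alpha)=I(T^*|\Gamma)+\phi(\alpha)$. Taking $P=P^*$ in (2.1) gives

$$
0\le I(T^*|T(\alpha))\le V(\alpha)\qquad\text{whenever }\alpha\ge0,\ \phi(\alpha)<\infty. \tag{2.2}
$$

**Algorithm 2.2** ([2, Algorithm 3.8]).

1. Set $\alpha=0$.
2. In cycle $n=1,2,\dots$, take $i=1,\dots,m$ in turn. Replace the $i$th coordinate of $\alpha$ by the value $\alpha_{n,i}\ge0$ that minimizes $\phi$ with the other coordinates held fixed.
3. After step $(n,i)$, record $\Delta_{n,i}=\Delta(\alpha)$ and $T_{n,i}=T(\alpha)$.

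The minimization in item 2 is (3.11) of [2], with $\Delta$ normalized as in (3.5) there. If the partial derivative vanishes at $\delta$, convexity gives $\alpha_{n,i}=\max\{0,\delta\}$, which is how [2] states the update.

At the end of cycle $n$ the multiplier vector is $\alpha^{(n)}=(\alpha_{n,1},\dots,\alpha_{n,m})'$, with $\alpha^{(0)}=0$. Write $T_n=T_{n+1,0}=T(\alpha^{(n)})$ and $V_n=V(\alpha^{(n)})$.

**Lemma 2.3.** *Every step is well defined, all $T_{n,i}$ lie in the compact set $\mathcal K=\{T:I(T^*|T)\le I(T^*|\Gamma)\}$, and*

$$
s_i(T_{n,i})\ge0,\qquad \alpha_{n,i}\,s_i(T_{n,i})=0, \tag{2.3}
$$

$$
\sum_{i=1}^m I(T_{n,i}|T_{n,i-1})\le V_{n-1}-V_n. \tag{2.4}
$$

**Proof.** The closed set $\mathcal L=\{\alpha\ge0:\phi(\alpha)\le0\}$ contains $0$. On it, (2.2) gives $T(\alpha)\in\mathcal K$, so $\Delta(\alpha)$ is bounded. Since $A_i\ne0$, each line parallel to the $i$th axis meets $\mathcal L$ in a compact set. Hence each successive minimum is attained, at a point of $\mathcal L$. Its first-order condition is (2.3).

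Let $\alpha$ and $\beta$ be the multiplier vectors before and after step $(n,i)$. Apply (2.1) with $P=P_\beta$ at both vectors and subtract:

$$
V(\alpha)-V(\beta)=I(T_{n,i}|T_{n,i-1})+(\alpha_{n-1,i}-\alpha_{n,i})\,s_i(T_{n,i}).
$$

The last term is nonnegative by (2.3). Summing over $i$ gives (2.4). □

The next theorem contains Theorem 3.10 of [2]. Linear independence of the $A_i$ is the rank condition imposed in (3.1) of that paper, and we remove it in Section 3.

**Theorem 2.4.** *Suppose that a feasible matrix exists and that $A_1,\dots,A_m$ are linearly independent. Then $P^*$ is the I-projection of $Q$ onto $\mathcal C$, and $\Delta_{n,i}\to\Delta^*$ as $n\to\infty$, for each $i$. More precisely, for some $\rho\in(0,1)$,*

$$
\|T_{n,i}-T^*\|+\|\Delta_{n,i}-\Delta^*\|=O(\rho^n).
$$

**Proof.** Let $d_n=\sum_i\|T_{n,i}-T_{n,i-1}\|$ be the distance traveled in cycle $n$. By (2.4) and Lemma 1.1(ii),

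$$
d_n^2=O(V_{n-1}-V_n).
$$

As $V_n$ is nonnegative and nonincreasing, $d_n\to0$.

By linear independence there are symmetric matrices $B_j$ with $\operatorname{tr}(A_iB_j)=\delta_{ij}$. Define the spliced matrix

$$
\Sigma_n=T_n+\sum_{j=1}^m\big[s_j(T_{n,j})-s_j(T_n)\big]B_j. \tag{2.5}
$$

Then $s_i(\Sigma_n)=s_i(T_{n,i})$ for every $i$. By (2.3) and $\|T_{n,j}-T_n\|\le d_n$,

$$
s_i(\Sigma_n)\ge0,\qquad \alpha_{n,i}\,s_i(\Sigma_n)=0\quad(1\le i\le m),\qquad \|\Sigma_n-T_n\|=O(d_n). \tag{2.6}
$$

Since $T_n\in\mathcal K$ and $d_n\to0$, for large $n$ the matrices $\Sigma_n$ lie in a fixed compact set of positive definite matrices. They are then feasible, so $I(T^*|\Gamma)\le I(\Sigma_n|\Gamma)$. Use (2.1) with $P=N_p(0,\Sigma_n)$ and $\alpha=\alpha^{(n)}$. Its last term vanishes by (2.6), and so

$$
V_n\le I(\Sigma_n|\Gamma)+\phi(\alpha^{(n)})=I(\Sigma_n|T_n)=O(d_n^2)=O(V_{n-1}-V_n). \tag{2.7}
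$$

Thus $V_n\le c(V_{n-1}-V_n)$ for some $c>0$ and all large $n$. Hence $V_n=O(\rho^{2n})$, where $\rho^2=c/(1+c)$.

By (2.2), $I(T^*|T_{n,i})\le V_{n-1}$, so Lemma 1.1(ii) gives $\|T_{n,i}-T^*\|=O(\rho^n)$. The same rate holds for $\Delta_{n,i}-\Delta^*=T_{n,i}^{-1}(T^*-T_{n,i})(T^*)^{-1}$. Finally, for any $P\in\mathcal C$, (2.1) gives

$$
I(P|Q)\ge-\phi(\alpha^{(n)})=I(P^*|Q)-V_n.
$$

Letting $n\to\infty$ shows that $P^*$ is the I-projection. □

**Remark 2.5.** Whenever $\Sigma_n$ is positive definite, (2.2) and the first two relations in (2.7) give $I(T^*|T_n)\le I(\Sigma_n|T_n)$. The right side is computable from the current cycle, so it can serve as a stopping rule. Also, the multipliers $\alpha_{n,i}=-\frac12\operatorname{tr}(\Delta_{n,m}B_i)$ converge. Their limit $\alpha^*$ satisfies $\Delta(\alpha^*)=\Delta^*$ and $V(\alpha^*)=0$, so it solves the dual problem $\min_{\alpha\ge0}\phi(\alpha)$. □

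## 3. Linearly dependent constraints

Order restrictions are often linearly dependent. For instance, four of the six restrictions used for $p=4$ in [2, Section 5.3] are related by

$$
(\sigma_{23}-\sigma_{13})+(\sigma_{13}-\sigma_{14})=(\sigma_{23}-\sigma_{24})+(\sigma_{24}-\sigma_{14}).
$$

In the proof of Theorem 2.4, independence served only to produce a matrix satisfying (2.6). In general, such a matrix is supplied by the following local form of Hoffman's bound [11], which is proved in the Appendix.

**Lemma 3.1.** *There are constants $\varepsilon,c>0$, depending only on $s_1,\dots,s_m$, with the following property. Let $J\subset\{1,\dots,m\}$ and $0\le d\le\varepsilon$, and let $T$ be symmetric with*

$$
|s_i(T)|\le d\quad(i\in J),\qquad s_i(T)\ge-d\quad(i\notin J). \tag{3.1}
$$

*Then some symmetric $\Sigma$ with $\|\Sigma-T\|\le cd$ has $s_i(\Sigma)=0$ for $i\in J$ and $s_i(\Sigma)\ge0$ for $i\notin J$.*

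**Theorem 3.2.** *If a feasible matrix exists, the conclusions of Theorem 2.4 hold without linear independence.*

**Proof.** As before, $d_n\to0$. By (2.3) and $\|T_{n,i}-T_n\|\le d_n$, the matrix $T_n$ satisfies (3.1) with $J=\{i:\alpha_{n,i}>0\}$ and $d=d_n\max_i\|A_i\|$. For large $n$, Lemma 3.1 gives a matrix $\Sigma_n$ satisfying (2.6). The rest of the proof of Theorem 2.4 is unchanged. □

## 4. Example

Assumption (A) of [2] requires, in particular, that deleting a multiplier just before its update leave a finite measure. This can fail for two independent constraints.

Take $p=2$, $\Gamma=I_2$, and the constraints $\sigma_{11}\le\frac12$ and $\sigma_{12}\ge1$, in that order. Then

$$
T(\alpha)^{-1}=\begin{pmatrix}u&-t\\-t&1\end{pmatrix},\qquad u=1+2\alpha_1,\quad t=\alpha_2.
$$

Starting from $t_0=0$, cycle $n$ first sets $u_n=t_{n-1}^2+2$ and then takes the positive root of $t_n^2+t_n=u_n$. The first cycle ends with $u_1=2$ and $t_1=1$. Deleting the first multiplier now leaves $u=t=1$. The displayed matrix is then singular, the adjusted measure has infinite mass, and (A) fails.

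Nevertheless, the minimization in Algorithm 2.2 is well defined and Theorem 2.4 applies. Indeed, $t_n$ increases to $2$. Choosing $B_1,B_2$ with zero $(2,2)$ entry, we obtain

$$
T_n=\begin{pmatrix}1/t_n&1\\1&1+t_n\end{pmatrix},\qquad
\Sigma_n=\begin{pmatrix}1/2&1\\1&1+t_n\end{pmatrix},\qquad
T^*=\begin{pmatrix}1/2&1\\1&3\end{pmatrix}.
$$

No $T_n$ is feasible, whereas $\Sigma_n$ is feasible for every $n\ge2$.

## 5. Final comments

Lemmas 2.1 and 2.3 are the standard opening of Bregman's argument [3–5], and they have counterparts in [1,6]. The simplification lies in what follows them. The classical proof extracts a convergent subsequence, shows that its limit is feasible, shows that the multipliers of constraints inactive at the limit vanish, deduces optimality, and returns to the full sequence. A rate then needs a second argument, which in [15] estimates the distance to the set of dual solutions. Here the formula (2.5) and the line (2.7) do both jobs. For dependent constraints, Lemma 3.1 takes the place of (2.5).

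Two further ideas are borrowed. Bounding the remaining error by the progress in one cycle is familiar from Luo and Tseng [15]. Adjusting an iterate to obtain a certificate of accuracy is a common device, used for Gaussian graphical models by Højsgaard and Lauritzen [12]. The step we have not seen elsewhere is to prove convergence by adjusting the iterate to the slacks recorded during the cycle, so that the multiplier term in (2.1) is exactly zero.

The argument uses the cyclic order and the fact that there are finitely many linear constraints. It does not address the arbitrary convex sets of PMs treated in [1].

## Appendix

**Proof of Lemma 3.1.** There are finitely many sets $J$, so it suffices to find constants for each of them. We use downward induction on $|J|$.

Suppose first that the equations $s_i=0$, $i\in J$, are inconsistent. The image of $T\mapsto(s_i(T))_{i\in J}$ is then an affine subspace at positive distance from the origin. So (3.1) cannot hold when $\varepsilon$ is small.

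Otherwise, a generalized inverse of this linear system gives a solution $U$ with $\|U-T\|\le c_1d$. If $s_j(U)\ge0$ for all $j\notin J$, take $\Sigma=U$. This settles, in particular, the initial case $|J|=m$. If instead $s_j(U)<0$ for some $j\notin J$, then

$$
-d\le s_j(T)\le s_j(T)-s_j(U)\le c_1\|A_j\|\,d.
$$

Thus $T$ satisfies (3.1) with $J\cup\{j\}$ in place of $J$ and a fixed multiple of $d$ in place of $d$. After $\varepsilon$ is reduced accordingly, the induction hypothesis supplies the required $\Sigma$. □
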